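# A principal minor criterion for Lipschitzian unique solvability on symmetric cones

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear complementarity problems of a real square matrix are uniquely solvable, with Lipschitz dependence on the data, exactly when the principal minors of the matrix are positive. Gowda, Sznajder and Tao defined principal minors on a Euclidean Jordan algebra by compressing a linear transformation to the spans of the faces of the symmetric cone. Positivity of these minors is necessary for the Lipschitzian **GUS**-property, but it is not sufficient. In this article we compress instead to the positive spectral subspaces of Lyapunov transformations, which we call staircase subspaces. We prove that, on every Euclidean Jordan algebra, a linear transformation has the Lipschitzian **GUS**-property if and only if all its staircase minors are positive, and if and only if all nearby transformations have the **GUS**-property. In that case the best Lipschitz constant of the solution map is the largest norm of an inverse of these compressions. We also extend Robinson's Schur complement characterization of strong regularity to continuously differentiable complementarity problems over symmetric cones.

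## 1. Introduction

The theory of **P**-matrices rests on the equivalence of the following statements about $M\in R^{n\times n}$; see [7,9,19].

1. Every principal minor of $M$ is positive.
2. If $x_i(Mx)_i\le 0$ for all $i$, then $x=0$.
3. The linear complementarity problem with data $(M,q)$ has exactly one solution for each $q$.
4. The normal map $z\mapsto Mz^+-z^-$ is a homeomorphism with Lipschitzian inverse.

Gowda, Sznajder and Tao [12] carried these statements over to a linear transformation $L$ on a Euclidean Jordan algebra $V$ with symmetric cone $K$. The analogs of (3) and (4) are the **GUS**-property and the Lipschitzian **GUS**-property. Their analog of (1), the positive **PM**-property, asks that the compression of $L$ to the span of each face of $K$ have positive determinant. They proved that (4) implies (1), and showed on the Lorentz cone that (1) does not even imply (3). This leaves the question of whether any family of minors plays the role that principal minors play for matrices.

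We show that there is such a family. For $a\in V$, let $V^+(a)$ be the span of the eigenvectors of $x\mapsto a\circ x$ with positive eigenvalues. We call the determinant of the compression of $L$ to $V^+(a)$ a *staircase minor*. In $R^n$ these are the usual principal minors. Our main result, Theorem 7, says that on every Euclidean Jordan algebra

$$L\text{ has the Lipschitzian }\mathbf{GUS}\text{-property}\iff\text{all staircase minors of }L\text{ are positive.}$$

The **GUS**-property alone forces these minors to be nonnegative. So they also decide the **GUS**-property, except on the nowhere dense set where all of them are nonnegative and some vanish. We do not treat that boundary case.

Earlier criteria are of three kinds.

- *Special transformations or cones.* The Lipschitzian property of Lyapunov-like transformations, Stein transformations and quadratic representations is studied in [1,13]. Yang and Yuan [21] characterize the **GUS**-property on a single Lorentz cone.
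- *Sufficient conditions.* Examples are uniform nonsingularity [4] and the uniform Cartesian **P**-property [15].
- *Conditions from variational analysis.* Pang, Sun and Sun [17] characterize Lipschitzian invertibility on semidefinite and Lorentz cones by coherent orientation of the Bouligand differential together with an index condition. Ma and Sun [14] prove by degree theory that the Aubin property implies strong regularity for all $C^2$-cone reducible sets. On the semidefinite cone the Aubin property can be tested with the coderivative formula of [5]. At local minimizers of semidefinite programs there are second-order characterizations [2,20].

The results of [14,17] are the closest to ours. The generalized derivatives that enter such tests carry continuous curvature weights in addition to a Jordan frame. The new point here is that the weights can be discarded: it suffices to test orthogonal projections, finitely many for each frame. For matrices this follows by expanding $\det(M+D)$, with $D$ diagonal, in principal minors. On a general algebra the corresponding expansion can have negative terms (Example 1.1), and a different argument is needed. Our proof does not use [14,17].

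Section 2 introduces staircase subspaces, and Section 3 collects preliminary results. Section 4 proves the main theorem. Section 5 computes the Lipschitz constant and characterizes strong regularity for nonlinear problems. Section 6 treats special cases and shows that the additional minors are needed.

## 2. Euclidean Jordan algebras and staircase subspaces

### 2.1. Euclidean Jordan algebras

Our reference is [8]. Throughout, $V$ is a Euclidean Jordan algebra with unit $e$, rank $r$ and cone of squares $K$. We write $x>0$ for $x\in\operatorname{int}K$. We put $L_a(x)=a\circ x$ and $P_a=2L_a^2-L_{a^2}$.

For an idempotent $c$, the eigenspaces of $L_c$ are denoted by $V(c,1)$, $V(c,\frac12)$ and $V(c,0)$. The first and the last are subalgebras that annihilate each other.

A Jordan frame $\{e_1,\dots,e_r\}$ gives the Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. If $a=\sum a_ie_i$, then $L_a$ and $P_a$ act on $V_{ij}$ as the scalars $(a_i+a_j)/2$ and $a_ia_j$. In particular $P_{\exp a}=\exp(2L_a)$. The Jordan frames form a compact set, and the projections onto the $V_{ij}$ depend continuously on the frame.

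Let $G$ be the identity component of $\operatorname{Aut}(K)$, with Lie algebra $\mathfrak g$. We use the following facts from [8, Chapter III]. They hold for every associative inner product, because $G$ preserves the simple factors of $V$.

- $G$ is closed under transposition, contains $P_w$ for $w>0$, and acts transitively on $\operatorname{int}K$.
- For $\Gamma\in G$ and $w>0$, we have $P_{\Gamma w}=\Gamma P_w\Gamma^T$ and $(\Gamma w)^{-1}=\Gamma^{-T}w^{-1}$.
- $\mathfrak g$ contains every $L_a$. The orthogonal elements of $G$ form a compact group $G_0$ of automorphisms of $V$, whose Lie algebra consists of the skew elements of $\mathfrak g$.

When $a\in V$ is fixed, we call the eigenvalues of $L_a$ *weights*, and write $\mathfrak g=\bigoplus_\lambda\mathfrak g_\lambda$ for the eigenspace decomposition of $\xi\mapsto[L_a,\xi]$. An element $\xi\in\mathfrak g_\lambda$ raises weights by $\lambda$, and $\xi^T\in\mathfrak g_{-\lambda}$.

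We write $\Pi_C$ for the metric projection onto a closed convex set $C$, and put $z^+=\Pi_K(z)$ and $z^-=z^+-z$. The problem $\mathrm{LCP}(L,q)$ asks for $x\in K$ with $Lx+q\in K$ and $\langle x,Lx+q\rangle=0$. Its solutions are the points $z^+$ with $F(z)=-q$, where
$$F(z)=L(z^+)-z^-.$$

The transformation $L$ has the **GUS**-*property* if $\mathrm{LCP}(L,q)$ has exactly one solution for each $q$. Equivalently, $F$ is a homeomorphism. It has the *Lipschitzian* **GUS**-*property* if, in addition, $F^{-1}$ is Lipschitzian. By invariance of domain, the latter property holds if and only if, for some $\alpha>0$,
$$\|F(z_1)-F(z_2)\|\ge\alpha\|z_1-z_2\|\qquad(z_1,z_2\in V).\tag{1}$$
See [12, Section 7] for these facts.

### 2.2. Staircase subspaces

Let $V^+(a)$, $V^0(a)$ and $V^-(a)$ be the sums of the eigenspaces of $L_a$ with positive, zero and negative eigenvalues. We call $a$ *regular* if $V^0(a)=\{0\}$.

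**Definition 1.** A *staircase subspace* of $V$ is a subspace
$$S=V^+(a)=\bigoplus_{i\le j,\ a_i+a_j>0}V_{ij},\qquad a=\sum a_ie_i\in V.$$
The determinant of the compression $L[S]:=\Pi_SL|_S$ is a *staircase minor* of $L$. It is taken to be $1$ when $S=\{0\}$.

Replacing $a$ by $a-\varepsilon e$, we may always take $a$ regular. Each frame gives finitely many staircase subspaces, so the projections $\Pi_S$ form a compact set. Hence positivity of all staircase minors is an open condition on $L$. Since $V(c,1)=V^+(3c-2e)$, the principal minors of [12] are staircase minors.

**Example 0.0.** In $R^n$ the staircase subspaces are the coordinate subspaces.

**Example 1.0.** In the algebra $\mathcal S^n$ of real symmetric matrices, choose an orthonormal basis in which $a$ is diagonal with $a_1\ge\dots\ge a_n$. Then $V^+(a)$ consists of the matrices supported on a symmetric Young diagram. For $n=3$, the nonzero patterns on and above the diagonal are
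$$\{11\},\quad\{11,12\},\quad\{11,12,13\},\quad\{11,12,22\},\quad\{11,12,13,22\},\quad\{11,12,13,22,23\},$$
and the full pattern. Only three of these seven are spanned by faces.

**Example 2.0.** In the Lorentz algebra $\mathcal L^n$, $n\ge3$, the staircase subspaces are $\{0\}$, $Rc$, $c^\perp$ and $V$, where $c$ runs over the primitive idempotents. For invertible $L$ we have
$$\det L[c^\perp]=\det L\cdot\frac{\langle L^{-1}c,c\rangle}{\|c\|^2}.$$
So all staircase minors are positive if and only if $\det L>0$ and both $L$ and $L^{-1}$ are positive definite on the boundary of $K$.

## 3. Some preliminary results

**Lemma 2.** *Let $\Gamma\in G$. If $S$ is a staircase subspace, so is $\Gamma S$. If $L$ has positive staircase minors, so has $\Gamma^TL\Gamma$.*

**Proof.** Let $S=V^+(a)$. The elements of $\mathfrak g_\lambda$ with $\lambda\ge0$ preserve $S$. If $\xi\in\mathfrak g_\lambda$ with $\lambda<0$, then $\xi=(\xi-\xi^T)+\xi^T$ is a skew element plus an element preserving $S$. So the $G_0$-orbit of $S$ is open in its $G$-orbit. It is also compact, and $G$ is connected, so the two orbits coincide. Thus $\Gamma S=kS=V^+(ka)$ for some $k\in G_0$.

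The bilinear forms $\langle\Gamma^TL\Gamma x,x'\rangle$ on $S$ and $\langle Lx,x'\rangle$ on $\Gamma S$ are equivalent. Hence their determinants have the same sign. □

Let
$$\mathcal T^\circ=\{(I+P_w)^{-1}:w>0\},$$
and let $\mathcal T$ be its closure. The set $\mathcal T$ is compact and connected, and it contains $0$. For $\Theta\in\mathcal T$ put
$$E(\Theta)=\{(\Theta z,\Theta z-z):z\in V\},\qquad \delta_L(\Theta)=\det(L\Theta+I-\Theta).$$
Then $\delta_L(\Theta)=0$ if and only if $(x,Lx)\in E(\Theta)$ for some $x\ne0$. The union of the subspaces $E(\Theta)$ is the closed cone
$$\mathcal N=\operatorname{cl}\{(x,-P_wx):x\in V,\ w>0\}.$$
In $R^n$ this is the set of pairs with $x_iy_i\le0$ for all $i$.

The group $G$ acts on pairs by $\Gamma\cdot(x,y)=(\Gamma x,\Gamma^{-T}y)$. This action preserves $\mathcal N$, since $\Gamma^{-T}P_w\Gamma^{-1}=P_{\Gamma^{-T}w}$. It maps the graph of $L$ to that of $\Gamma^{-T}L\Gamma^{-1}$.

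For $a\in V$ define
$$\Theta_a=\Pi_{V^+(a)}+\tfrac12\Pi_{V^0(a)}=\lim_{t\to\infty}(I+P_{\exp(-ta)})^{-1}\in\mathcal T,\qquad E_a=E(\Theta_a).$$
Writing $x^0$ for the component of $x$ in $V^0(a)$, we have
$$E_a=\{(x,y):x\in V^+(a)\oplus V^0(a),\ y\in V^-(a)\oplus V^0(a),\ y^0=-x^0\}.$$
If $a$ is regular and $S=V^+(a)$, then $E_a=S\times S^\perp$ and $\delta_L(\Theta_a)=\det L[S]$.

The next lemma follows the familiar description of the boundary in compactifications of symmetric spaces.

**Lemma 3.** *If $\Theta\in\mathcal T\setminus\mathcal T^\circ$, then $E(\Theta)=\Gamma\cdot E_a$ for some $\Gamma\in G$ and some $a\neq0$.*

**Proof.** Write $\Theta=\lim(I+P_{w_k})^{-1}$, and let $\exp(-b_i^{(k)})$, $1\le i\le r$, be the eigenvalues of $w_k$. Passing to a subsequence, we may assume that the frames of the $w_k$ converge to a frame $\{e_i\}$, and that
$$b_i^{(k)}+b_j^{(k)}\to\beta_{ij}\in[-\infty,\infty]\quad\text{for all }i\le j.$$
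Then $\Theta$ acts on $V_{ij}$ as $1/(1+\exp(-\beta_{ij}))$. Some $\beta_{ij}$ is infinite, because $\Theta\notin\mathcal T^\circ$.

Let $H\subset R^r$ be the common kernel of the forms $b_i+b_j$ for which $\beta_{ij}$ is finite. Split $b^{(k)}=a^{(k)}+d^{(k)}$ along $H\oplus H^\perp$. These forms determine a vector of $H^\perp$, so $d^{(k)}$ converges to some $d$, with $d_i+d_j=\beta_{ij}$ whenever $\beta_{ij}$ is finite. For large $k$, the number $a_i^{(k)}+a_j^{(k)}$ is zero when $\beta_{ij}$ is finite, and has the sign of $\beta_{ij}$ otherwise. Fix such a $k$ and take
$$a=\sum a_i^{(k)}e_i,\qquad\Gamma=\exp L_{\sum d_ie_i}.$$
The asserted equality then holds on each $V_{ij}$. □

The following mean value formula uses a scaling of the kind introduced by Nesterov and Todd [16].

**Lemma 4.** *For $z_1,z_2\in V$ there is $\Theta\in\mathcal T$ with $z_1^+-z_2^+=\Theta(z_1-z_2)$.*

**Proof.** For $\mu>0$ and $k=1,2$, put
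$$x_k=\tfrac12\Big(z_k+\sqrt{z_k^2+4\mu e}\Big)>0,\qquad y_k=x_k-z_k=\mu x_k^{-1}.$$
We claim that $(x_1-x_2,y_1-y_2)\in\mathcal N$. The action of $G$ preserves both $\mathcal N$ and the relation $y=\mu x^{-1}$, so we may assume $x_1=e$. Then
$$y_1-y_2=\mu(e-x_2^{-1})=-P_w(e-x_2),\qquad w=\sqrt\mu\,x_2^{-1/2}.$$
This proves the claim. Letting $\mu\downarrow0$, we get $(z_1^+-z_2^+,z_1^--z_2^-)=(\Theta z,\Theta z-z)$ for some $\Theta\in\mathcal T$ and $z\in V$. Subtracting the two components gives $z=z_1-z_2$. □

Now let $c$ be an idempotent, let $U=V(c,1)$, and let $b$ be invertible in the algebra $V(c,0)$. We say that $b$ *dominates* $a\in U$ if every eigenvalue of $a$ in $U$ is smaller in modulus than every eigenvalue of $b$ in $V(c,0)$.

**Lemma 5.** *Suppose that $\delta_L(\Theta_{b+a})>0$ for every $a$ that is regular in $U$ and dominated by $b$. Then there are a number $\gamma>0$ and a transformation $M$ on $U$ with positive staircase minors such that*
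$$\delta_L(\Theta_{b+a})=\gamma\,\delta_M(\Theta_a^U)\quad\text{for every }a\in U\text{ dominated by }b.$$
*Here $\Theta_a^U$ is $\Theta_a$ formed in the algebra $U$.*

**Proof.** Use a common frame for $a$ and $b$. By domination, the weights of $b+a$ and of $b$ have the same sign on each Peirce space in $U^\perp$. Hence $\Theta_{b+a}=\Theta'\oplus\Theta_a^U$ on $U^\perp\oplus U$, where $\Theta'=\Theta_b|_{U^\perp}$ does not depend on $a$.

Write $L$ in blocks $L_{ij}$ along $U^\perp\oplus U$, and put $T=L_{11}\Theta'+I-\Theta'$. Taking $a=-\varepsilon c$ shows that $\gamma:=\det T>0$. Schur's determinant formula gives the stated identity with
$$M=L_{22}-L_{21}\Theta'T^{-1}L_{12}.$$
Every regular element of $U$ has a positive multiple dominated by $b$, so the staircase minors of $M$ are positive. □

Let $\partial_B\Pi_K(0)$ denote the set of limits of derivatives $\Pi_K'(z_k)$ as $z_k\to0$.

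**Lemma 6.** *For every staircase subspace $S$ there are invertible elements $z_k\to0$ with $\Pi_K'(z_k)\to\Pi_S$.*

**Proof.** Let $S=V^+(a)$, with $a=\sum a_ie_i$ regular. Apply [12, Lemma 19] to each simple factor. It says that $\Pi_K$ is differentiable at every invertible $z=\sum\lambda_ie_i$, and that the derivative acts on $V_{ij}$ as
$$\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}.$$
Take $\lambda_i=\operatorname{sgn}(a_i)\,k^{|a_i|-m}$, where $m>\max|a_i|$. As $k\to\infty$, the displayed quotient tends to $1$ if $a_i+a_j>0$, and to $0$ if $a_i+a_j<0$. □

## 4. Staircase minors and the Lipschitzian GUS-property

**Theorem 7.** *For a linear transformation $L$ on a Euclidean Jordan algebra $V$, the following are equivalent.*

- (i) *All staircase minors of $L$ are positive.*
- (ii) *If $(x,Lx)\in\mathcal N$, then $x=0$.*
- (iii) *$L$ has the Lipschitzian **GUS**-property.*
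- (iv) *$\det(L\Theta+I-\Theta)>0$ for all $\Theta\in\partial_B\Pi_K(0)$.*
- (v) *Every transformation in some neighborhood of $L$ has the **GUS**-property.*

*Moreover, if $L$ has the **GUS**-property, then all its staircase minors are nonnegative.*

The substance is (i) ⇒ (ii), which we prove by induction on the rank. We begin with the case in which $V^0(a)$ is a single off-diagonal Peirce space, first in rank two and then in general.

**Lemma 8.** *Let $V=\mathcal L^n$, $n\ge3$, with Jordan frame $\{e_1,e_2\}$. If $L$ has positive staircase minors, then $\delta_L(\Theta_{e_1-e_2})\ne0$.*

**Proof.** Let $J=\operatorname{diag}(1,-1,\dots,-1)$ and $Q(x)=\langle Jx,x\rangle$. Finsler's theorem [10] states that a quadratic form which is positive at all nonzero zeros of $Q$ becomes positive definite after a suitable real multiple of $Q$ is subtracted. By Example 2.0 it applies to $L$ and to $L^{-1}$. So there are real numbers $s,t$ with
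$$\langle Lx,x\rangle>sQ(x),\qquad\langle Lx,x\rangle>tQ(Lx)\qquad(x\ne0).\tag{2}$$

Suppose that $(x,Lx)\in E_{e_1-e_2}$ with $x\neq0$. Then $x=\alpha e_1+v$ and $Lx=\beta e_2-v$ for some $v\in V_{12}$. Hence
$$\langle Lx,x\rangle=Q(x)=Q(Lx)=-\|v\|^2,$$
and (2) gives $s>1$ and $t>1$.

By (2), there is $\eta>0$ with $\langle Lz,z\rangle\ge sQ(z)+\eta\|z\|^2$ for all $z$. Therefore
$$Q(z+\tau JLz)\ge(1+2\tau s)Q(z)+2\tau\eta\|z\|^2+\tau^2Q(Lz).$$
So for small $\tau>0$, the map $I+\tau JL$ sends $K\setminus\{0\}$ into $\operatorname{int}K$. By Brouwer's theorem it has an eigenvector $z>0$. Then $Lz=\lambda Jz$ for some real $\lambda$, and $Q(z)>0$. Substituting $z$ in (2) gives $\lambda>s$ and $\lambda>t\lambda^2$. These inequalities are incompatible with $s,t>1$. □

**Lemma 9.** *Let $c_1,c_2$ be orthogonal primitive idempotents in $V$, and put $c=c_1+c_2$ and $b=c_1-c_2$. Let $a'$ be regular in $V(c,0)$, with eigenvalues in $(-1,1)$, and put $a=b+a'$. If $L$ has positive staircase minors, then $\delta_L(\Theta_a)>0$.*

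**Proof.** We have $V^0(a)=V_{12}:=V(c_1,\frac12)\cap V(c_2,\frac12)$. If this space is zero, then $a$ is regular and we are done. Otherwise $V(c,1)$ is isomorphic to $\mathcal L^n$ for some $n\ge3$. Put $S=V^+(a)$.

We first show that $\delta_L(\Theta_a)\ne0$. Suppose that $(x,y)\in E_a$ with $y=Lx$ and $x\neq0$. Then $x^0\ne0$, since otherwise $(x,y)\in S\times S^\perp$ and $L[S]$ is singular. In $V(c,1)$, the element $x^0\in V_{12}$ has spectral decomposition $\rho(f_1-f_2)$, with $\rho\ne0$ and $f_1+f_2=c$. Hence $L_{x^0}$ restricts to an invertible map of $V(c,\frac12)$, with eigenvalues among $\pm\rho/2$.

We now use $G$ to remove the components of $x$ and $y$ in $V(c,\frac12)$. This space is invariant under $L_a$ and does not contain the weight zero. Suppose these components are not both zero. Let $\lambda>0$ be the smallest number such that the $V(c,\frac12)$-part of $x$ has a component $p$ of weight $\lambda$, the $V(c,\frac12)$-part of $y$ has a component $p'$ of weight $-\lambda$, and $(p,p')\ne(0,0)$. Choose $u\in V(c,\frac12)$ with
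$$u\circ x^0=-p-p'.$$
Let $\xi$ be the $\mathfrak g_\lambda$-component of $L_u$. Since $L_u$ is self-adjoint, $\xi^T$ is its $\mathfrak g_{-\lambda}$-component. As $x^0$ has weight zero,
$$\xi x^0=-p,\qquad-\xi^Ty^0=\xi^Tx^0=-p'.$$

The pair $(\exp(\xi)x,\exp(-\xi^T)y)$ again lies in $E_a$. Its components with weights of modulus less than $\lambda$ are unchanged, while $p$ and $p'$ have been cancelled. There are only finitely many weights. So repeating this step produces $\Gamma\in G$ such that $(x',y')=\Gamma\cdot(x,y)\in E_a$ has no components in $V(c,\frac12)$.

For small $\varepsilon>0$, the transformations $\Theta_a$ and $\Theta_{a'+\varepsilon b}$ agree on $V(c,1)\oplus V(c,0)$. Thus $(x',y')\in E_{a'+\varepsilon b}$. This pair lies on the graph of $L'=\Gamma^{-T}L\Gamma^{-1}$, so
$$\delta_{L'}(\Theta_{a'+\varepsilon b})=0.$$
By Lemma 2, $L'$ has positive staircase minors. Apply Lemma 5 to $L'$, with $U=V(c,1)$ and dominating element $a'$. Its hypothesis holds, because the sum of $a'$ and a dominated regular element of $U$ is regular in $V$. We obtain a transformation $M$ on $U$ with positive staircase minors and $\delta_M(\Theta_b^U)=0$. This contradicts Lemma 8.

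It remains to find the sign. For every $\tau>0$, the transformation $\tau L$ has positive staircase minors, so $\delta_{\tau L}(\Theta_a)\ne0$. As $\tau\downarrow0$,
$$\delta_{\tau L}(\Theta_a)=2^{-\dim V_{12}}\,\tau^{\dim S}\big(\det L[S]+O(\tau)\big)>0.$$
By continuity in $\tau$, we get $\delta_L(\Theta_a)>0$. □

The next lemma splits off one or two primitive idempotents from any nonzero $a$.

**Lemma 10.** *Let $a\ne0$ and $(x,y)\in E_a$. Then $(x,y)\in E_{b+a'}$, where*

- *either $b$ or $-b$ is a primitive idempotent, or $b$ is a difference of two orthogonal primitive idempotents, and*
- *$a'\in V(b^2,0)$ has its eigenvalues in $(-1,1)$.*

**Proof.** Let $t$ be the largest modulus of an eigenvalue of $a$. Let $c_+$ and $c_-$ be the spectral idempotents of $a$ for $t$ and $-t$; one of them may be zero. Then
$$x^0=u+u',\qquad u\in V(c_+,\tfrac12)\cap V(c_-,\tfrac12),\quad u'\in V(c_++c_-,0).$$
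We shall find $b\in\{c_1,-c_2,c_1-c_2\}$ with $b\circ x^0=0$, where $c_1\le c_+$ and $c_2\le c_-$ are primitive idempotents. If $u=0$, any available choice of $c_1$ or $-c_2$ will do.

Suppose that $u\neq0$. Let $\sigma=P_{2c_+-e}$. This is the automorphism of $V$ equal to $-I$ on $V(c_+,\frac12)$ and to $I$ on its orthogonal complement, so $\sigma u=-u$. Let $f$ be a primitive idempotent in a spectral decomposition of $u$, belonging to an eigenvalue $\rho\ne0$. Then $\sigma f$ lies below the spectral idempotent of $u$ for $-\rho$. Hence $c=f+\sigma f$ is an idempotent of rank two, $c\le c_++c_-$, and
$$u=\rho(f-\sigma f)+u'',\qquad u''\in V(c,0).$$

Since $\sigma c=c$, we have $c=c_1+c_2$ with idempotents $c_1\le c_+$ and $c_2\le c_-$. Neither is zero, for otherwise $\sigma$ would fix $V(c,1)$ pointwise, whereas it changes the sign of $f-\sigma f$. So both are primitive. As $\sigma$ fixes $c_1$ and $c_2$, the element $f-\sigma f$ lies in $V(c_1,\frac12)\cap V(c_2,\frac12)$. Thus $b=c_1-c_2$ annihilates $f-\sigma f$, $u''$ and $u'$, and hence $x^0$.

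In either case $a$ and $b$ have a common frame. For small $s>0$, passing from $a$ to $a+sb$ preserves the sign of every nonzero weight. Also $x^0$ and $y^0=-x^0$ lie in $V^0(b)$. Therefore $(x,y)\in E_{a+sb}$. Finally, $(a+sb)/(t+s)=b+a'$ has the required form. □

**Proposition 11.** *If $L$ has positive staircase minors, then $\delta_L(\Theta)>0$ for all $\Theta\in\mathcal T$.*

**Proof.** We use induction on $r$. The statement is clear for $r\le1$, so let $r\ge2$. Since $\mathcal T$ is connected and $\delta_L(0)=1$, it suffices to show that $\delta_L$ has no zero.

*Step 1: there is no zero in $\mathcal T\setminus\mathcal T^\circ$.* Suppose there is one. By Lemmas 2 and 3, after replacing $L$ by some $\Gamma^TL\Gamma$, we have $(x,Lx)\in E_a$ with $x\ne0$ and $a\ne0$. By Lemma 10, $\delta_L(\Theta_{b+a'})=0$ with $b$ and $a'$ as described there.

Put $U=V(b^2,0)$, an algebra of rank less than $r$. Let $a''$ be regular in $U$ and dominated by $b$. If $b$ or $-b$ is a primitive idempotent, then $b+a''$ is regular, and so $\delta_L(\Theta_{b+a''})>0$. In the remaining case the same inequality is Lemma 9. Lemma 5 therefore gives a transformation $M$ on $U$ with positive staircase minors and $\delta_M(\Theta^U_{a'})=0$. This contradicts the induction hypothesis.

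*Step 2: there is no zero in $\mathcal T^\circ$.* Put
$$Z=\{w>0:\det(L+P_w)=0\},\qquad B=\{x\ne0:Lx+P_wx=0\text{ for some }w>0\}.$$
By Step 1, the zero set of $\delta_L$ is a compact subset of $\mathcal T^\circ$. Since $w=(P_we)^{1/2}$, it follows that $Z$ is compact. Hence $B$ is closed in $V\setminus\{0\}$.

Let $x\in B$, with corresponding $w$. Put $\Gamma=P_{\sqrt w}$ and $w(h)=\Gamma(\exp h)$ for $h\in V$. Then $w(0)=w$ and
$$P_{w(h)}=\Gamma\exp(2L_h)\Gamma.$$
If $h\circ\Gamma x=0$ for some $h\ne0$, then $P_{w(th)}x=P_wx$ for all real $t$. The unbounded curve $t\mapsto w(th)$ would then lie in $Z$, which is impossible. Therefore
$$L_{\Gamma x}\text{ is invertible.}\tag{3}$$

This has two consequences. First, the derivative of $h\mapsto P_{w(h)}x$ at zero is $2\Gamma L_{\Gamma x}$. By the implicit function theorem, $Lx'+P_{w(h)}x'=0$ can be solved for $h$ whenever $x'$ is near $x$. So $B$ is open.

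Second, $x$ is not on the boundary of $K$. Otherwise $\Gamma x$ would have a zero eigenvalue, contrary to (3).

Since $r\ge2$, the set $V\setminus\{0\}$ is connected and contains boundary points of $K$. Its open and closed subset $B$ must therefore be empty. □

**Proof of Theorem 7.** The implication (i) ⇒ (ii) is Proposition 11.

(ii) ⇒ (iii): The transformations $L\Theta+I-\Theta$, $\Theta\in\mathcal T$, form a compact set of invertible maps. By Lemma 4,
$$F(z_1)-F(z_2)=(L\Theta+I-\Theta)(z_1-z_2)$$
for some $\Theta\in\mathcal T$. This gives (1).

The implication (iii) ⇒ (iv) is part of [12, Theorem 17], and (iv) ⇒ (i) follows from Lemma 6. Since (i) is an open condition and implies (iii), it implies (v).

Now let $L$ have the **GUS**-property. The homeomorphism $F$ is the identity on $-K$, so it preserves orientation. Thus $\det F'(z)\ge0$ wherever $F$ is differentiable. Lemma 6 gives $\det L[S]\ge0$ for every staircase subspace $S$, which is the last assertion.

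Finally, if $\det L[S]=0$, then arbitrarily small perturbations of $L$ make this minor negative. Hence (v) ⇒ (i). □

The last argument also shows that the transformations with positive staircase minors form the interior of the closed set of those with nonnegative staircase minors. So the difference of the two sets is nowhere dense.

**Corollary 12.** *If $L$ has the Lipschitzian **GUS**-property, so do $L^T$ and the compression of $L$ to any subalgebra $V(c,1)$.*

**Proof.** We have $L^T[S]=L[S]^T$. A staircase subspace of $V(c,1)$ defined by $a$ equals $V^+(a-t(e-c))$ for large $t$. □

## 5. Lipschitz constants and strong regularity

### 5.1. The best Lipschitz constant

For perturbation bounds in the case $V=R^n$, see [3]. The rank-one perturbation used below is the standard device behind radius theorems [6]. Norms of transformations are operator norms.

**Theorem 13.** *Let $L$ have positive staircase minors, and let $x(q)$ be the solution of $\mathrm{LCP}(L,q)$. Put*
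$$\kappa=\max_S\|L[S]^{-1}\|,$$
*where $S$ runs over the nonzero staircase subspaces. Then $\kappa$ is the smallest Lipschitz constant of $q\mapsto x(q)$. The distance from $L$ to the set of transformations without the **GUS**-property is $1/\kappa$.*

**Proof.** If $\|B\|<1/\kappa$, then $(L+tB)[S]$ is invertible for all $S$ and all $t\in[0,1]$. So $L+B$ has positive staircase minors, and hence the **GUS**-property.

Conversely, take $S$ attaining the maximum. The smallest singular value of $L[S]$ is $1/\kappa$. A rank-one perturbation of norm $1/\kappa+\varepsilon$ makes this minor negative, and so destroys the **GUS**-property. This proves the second assertion.

Let $x_k=x(q_k)$, and suppose that $\|x_1-x_2\|>\kappa\|q_1-q_2\|$. There is a rank-one transformation $B$ with $B(x_1-x_2)=q_1-q_2$ and $\|B\|<1/\kappa$. Both $x_1$ and $x_2$ then solve $\mathrm{LCP}(L+B,q)$ for
$$q=q_1-Bx_1=q_2-Bx_2,$$
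a contradiction. So $\kappa$ is a Lipschitz constant.

For invertible $z$, the derivative of $x(\cdot)$ at $-F(z)$ is $-\Pi_K'(z)F'(z)^{-1}$. Along the sequence of Lemma 6, it converges to
$$-\Pi_S(L\Pi_S+I-\Pi_S)^{-1}=-L[S]^{-1}\Pi_S.$$
Hence no smaller constant is possible. □

### 5.2. Nonlinear and mixed problems

Let $H$ be a Euclidean space of free variables, and put $X=H\times V$ and $C=H\times K$. Let $f:X\to X$ be continuously differentiable, and let $\bar x$ solve
$$0\in f(x)+N_C(x),$$
where $N_C(x)$ is the normal cone. This format includes the Karush–Kuhn–Tucker systems of twice continuously differentiable programs over symmetric cones.

The solution $\bar x$ is *strongly regular* if the solution set of $q\in f(x)+N_C(x)$ has a single-valued Lipschitzian localization around $(0,\bar x)$. Equivalently, the normal map
$$F(z)=f(\Pi_Cz)+z-\Pi_Cz$$
has a Lipschitzian local inverse at $\bar z=\bar x-f(\bar x)$; see [7,18].

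Let $\sum b_ie_i$ be the $V$-component of $\bar z$. Let $c_+$, $c$ and $c_-$ be the sums of the $e_i$ with $b_i>0$, $b_i=0$ and $b_i<0$, respectively. Put $U=V(c,1)$. On the orthogonal complement $U^\perp$ in $X$, let $\bar\Theta$ act as the identity on $H$ and as
$$\frac{b_i^++b_j^+}{|b_i|+|b_j|}\quad\text{on }V_{ij}.$$
Write $A=f'(\bar x)$ in blocks $A_{ij}$ along $U^\perp\oplus U$.

**Theorem 14.** *The solution $\bar x$ is strongly regular if and only if $T=A_{11}\bar\Theta+I-\bar\Theta$ is invertible and the Schur complement*
$$M=A_{22}-A_{21}\bar\Theta T^{-1}A_{12}$$
*has positive staircase minors on $U$.*

For $V=R^n$ this is Robinson's criterion [18, Theorem 3.1]. No monotonicity, symmetry or local optimality is assumed. The reduction to a directional derivative in the proof is known for semidefinite and Lorentz cones [17]; we include a direct argument.

**Proof.** Decompose $h\in X$ as $h=p+v+n+u$, where
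$$p\in H\times V(c_+,1),\qquad v\in U,\qquad n\in V(c_-,1),$$
and $u$ lies in the sum of the remaining spaces $V_{ij}$. On those spaces $b_i\ne b_j$. For $u$ in one of them, put
$$D_u=\frac{4}{b_i-b_j}[L_u,L_{e_i}].$$
Extend this definition linearly in $u$, and let $D_u$ vanish on $H$. Each $D_u$ is a skew derivation of $V$. The identity
$$4[L_u,L_{e_i}]\Big(\sum\gamma_ke_k\Big)=(\gamma_i-\gamma_j)u\qquad(u\in V_{ij})$$
gives $D_u\bar z=u$ and $D_u\bar x=\bar\Theta u$.

Consequently
$$\Phi(h)=\exp(D_u)(\bar z+p+v+n)$$
is a local diffeomorphism with $\Phi(0)=\bar z$ and $\Phi'(0)=I$. For small $h$,
$$\Pi_C\Phi(h)=\exp(D_u)(\bar x+p+v^+).$$
Put $\Psi(h)=\bar\Theta(h-v)+v^+=p+\bar\Theta u+v^+$. Then
$$\Pi_C\Phi(h)-\bar x-\Psi(h)=(\exp D_u-I-D_u)\bar x+(\exp D_u-I)(p+v^+).$$
The Lipschitz constant of the right side on the ball $\|h\|\le\rho$ tends to zero with $\rho$. Since $f$ is continuously differentiable, the same holds for $F\circ\Phi-F_0$, where
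$$F_0(h)=A\Psi(h)+h-\Psi(h).$$

By invariance of domain, a continuous map on $X$ has a Lipschitzian local inverse exactly when it satisfies an estimate of the form (1) locally. As $F_0$ is positively homogeneous, $\bar x$ is strongly regular if and only if $F_0$ satisfies such an estimate globally.

In the coordinates $(h_1,v)\in U^\perp\oplus U$,
$$F_0(h_1,v)=\big(Th_1+A_{12}v^+,\ A_{21}\bar\Theta h_1+A_{22}v^+-v^-\big).$$
On the open set where $v<0$ in $U$, this map is linear with determinant $\det T$. So $T$ must be invertible. When it is, the bi-Lipschitzian substitution $h_1'=Th_1+A_{12}v^+$ turns $F_0$ into
$$(h_1',v)\mapsto\big(h_1',\ A_{21}\bar\Theta T^{-1}h_1'+Mv^+-v^-\big).$$
This map satisfies an estimate of the form (1) exactly when the normal map of $M$ does. Theorem 7 completes the proof. □

## 6. Some special cases

On a Lorentz cone, Theorem 7, Example 2.0 and Finsler's theorem give a test consisting of one determinant and two linear matrix inequalities. It may be compared with the description of the **GUS**-property in [21].

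**Corollary 15.** *On $\mathcal L^n$, $n\ge3$, a transformation $L$ has the Lipschitzian **GUS**-property if and only if $\det L>0$ and there are real numbers $s,t$ such that the symmetric parts of $L-sJ$ and $L^{-1}-tJ$ are positive definite.*

**Example 1.1.** On $\mathcal S^n$, let $L(X)=AXA^T$. This transformation has the **GUS**-property exactly when $A$ or $-A$ is positive definite, where symmetry of $A$ is not required; see [11]. We show that it then has the Lipschitzian **GUS**-property.

Assume that $A$ is positive definite, and use the basis of Example 1.0. Factor $A=NDR$, with $N$ unit lower triangular, $R$ unit upper triangular and $D=\operatorname{diag}(d_i)$ positive. We have
$$\langle L(X),X'\rangle=\langle D(RXR^T)D,\,N^TX'N\rangle.$$
The maps $X\mapsto RXR^T$ and $X'\mapsto N^TX'N$ are unipotent and preserve $S=V^+(a)$. Hence
$$\det L[S]=\prod_{i\le j,\ a_i+a_j>0}d_id_j>0.$$

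For a rotation $A$ of the plane through an angle $\theta\in(0,\pi/2)$, the map $L$ has eigenvalues $1$ and $\exp(\pm2i\theta)$. When $\theta$ is near $\pi/2$, its trace is negative. So $\det(L+tI)$ has a negative coefficient, although all staircase minors are positive.

Moreover, as $\theta\to\pi/2$,
$$\langle(L+\tfrac12I)^{-1}c,c\rangle\to\tfrac12\big(\tfrac23-2\big)<0$$
for every primitive idempotent $c$, while $\det(L+\frac12I)>0$. So for $\theta$ near $\pi/2$, the transformation $L+\frac12I$ has a negative staircase minor and lacks the **GUS**-property. In contrast with **P**-matrices, the class in Theorem 7 is not preserved by adding positive multiples of the identity.

**Example 1.2.** Corollary 15 might suggest that it is enough to test the principal minors of [12] for both $L$ and $L^{-1}$. This fails on $\mathcal S^3$. With $E_{ij}$ denoting the matrix units, let
$$X=E_{12}+E_{21},\qquad Y=E_{22}+E_{13}+E_{31},$$
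and define
$$L_0(Z)=Z-\tfrac12\langle Z,X\rangle X+\tfrac12\big(\langle Z,X\rangle Y-\langle Z,Y\rangle X\big).$$
Then $L_0(X)=Y$ and $\langle L_0(Z),Z\rangle=\operatorname{dist}(Z,RX)^2$. Hence $\det L_0[S]\ge0$ for every subspace $S$, with equality exactly when $X\in S$ and $Y\perp S$.

Any $V(c,1)$ containing $X$ contains $E_{22}$, which is not orthogonal to $Y$. So $L_0$ has the positive **PM**-property. The same argument applies to $L_0^{-1}$, because $Y$ is invertible and therefore lies in no proper $V(c,1)$.

If $Z\circ L_0(Z)\le0$, then taking traces gives $Z\in RX$ and $Z\circ L_0(Z)=0$. Since $X\circ Y\ne0$, this forces $Z=0$. Thus the monotone transformation $L_0$ has the Jordan **P**-property. By [12, Theorem 22], it also has the order **P**- and **GUS**-properties.

Now take the staircase subspace
$$S=V^+(\operatorname{diag}(2,-1,-3))=\operatorname{span}\{E_{11},X\}.$$
On this subspace $L_0[S]=\operatorname{diag}(1,0)$. So $L_0$ does not have the Lipschitzian **GUS**-property, and $L=L_0-\varepsilon I$ has the negative minor $-\varepsilon(1-\varepsilon)$ for small $\varepsilon>0$.

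The order **P**- and positive **PM**-properties are open conditions, by compactness. We conclude that the order **P**-property of $L$, together with the positive **PM**-property of both $L$ and $L^{-1}$, does not imply the **GUS**-property.

## Concluding remarks

On every Euclidean Jordan algebra we now have

$$\text{positive staircase minors}\iff\text{Lipschitzian }\mathbf{GUS}\ \Longrightarrow\ \mathbf{GUS}\ \Longrightarrow\ \text{nonnegative staircase minors}.$$

The criterion ranges over all Jordan frames, and we make no claim about the cost of checking it in general. We also leave open whether the **GUS**-property is equivalent to the **P**-property of [12] together with nonnegativity of all staircase minors. Both conditions are necessary, by [12, Theorem 14] and Theorem 7. For monotone transformations they are sufficient, by [12, Theorem 22].
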